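# A Square-Root Law for the Communication Cost of Collision-Free Multi-Channel Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $n$ sniffers that must each identify the best $M$ of $K\ge n$ channels within $T$ slots, while no two may sample the same channel in the same slot. The sniffers share a random seed and may broadcast bits. We determine how many bits they need in expectation, for failure probability $\delta\le 1/K$ and budgets $T\ge CH_1\ln(1/\delta)$, where $H_1$ is the usual hardness and $C$ is an absolute constant. For every Bernoulli instance with means in $[1/4,3/4]$ and unknown channel labels, the answer is the logarithm of an explicit list size, up to a constant factor in $T$, a factor arbitrarily close to one in the bits, and an additive constant. We then find the worst-case order over instances with $H_1\le H$, for every $M$ and every $H\ge32K$. If $n\le\min\{M,K-M\}$, running within a fixed large multiple of the single sniffer budget takes order $\sqrt n+n/\ln(1/\delta)$ bits for the whole network. Attaining a sufficiently small constant fraction of the standard parameter-free error exponent takes order $\sqrt{n/\log K}$ bits. Both statements hold up to an additive constant. One broadcast attains these bounds, and the lower bounds allow any amount of interaction.**

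## I. INTRODUCTION

Active monitoring devices disturb one another when they probe the same channel. Xue, Zhou, Jiang, Mao and Huang [1] formulated the resulting problem as a fixed-budget exploration bandit with two unusual requirements: every sniffer must produce its own list of the best $M$ channels, and the sniffers should not collide. Their communicating algorithms assume $n\le M$ and aim to give each sniffer the accuracy it would have alone. One of them broadcasts $n(K-M)$ channel names. For the other, they bound the number of messages per sniffer by $O(n^3(K+M\log K))$.

We ask how far this cost can be reduced. The difficulty is congestion. All sniffers need the channels near the boundary of the optimal set, but a typical sniffer can sample a given channel only about $T/n$ times. One sniffer could do all the work and announce its answer with $\log\binom KM$ bits. This is still wasteful, because the others can learn most of the answer themselves.

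The following heuristic suggests what must be sent. Let $T$ be a constant multiple of the budget one sniffer needs, and suppose that $q$ channels lie near the boundary. With probability about $\delta$, a congested sniffer misjudges about $\min\{q,n/q\}$ of them, and the messages must repair these mistakes. The worst case is $q\approx\sqrt n$. We prove that this gives the right order at high reliability, even for protocols that negotiate schedules or pool samples.

Our contributions are as follows. Throughout, $2\le n\le K$, the sniffers share a seed, and cost means the expected total number of broadcast bits.

- We give a one-broadcast protocol that never collides and needs no knowledge of the means (Theorem 2).
- For $\delta\le1/K$, we prove a finite-time lower bound for arbitrary interactive protocols. It applies to the relabelings of any Bernoulli instance with means in $[1/4,3/4]$ (Theorem 3). For $T\ge CH_1\ln(1/\delta)$, the two bounds match on each such instance, in the sense of Theorem 4.
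- Let $m=\min\{M,K-M\}$, $\lambda=\ln(1/\delta)$ and $\rho=nH\lambda/T$. For $\delta\le1/K$, $H\ge32K$ and $T\ge CH\lambda$, we show that the optimal cost $B^*$ over instances with $H_1\le H$ satisfies (Theorem 5)
$$1+B^*=\Theta\left(1+m\ln\left(1+\frac{\sqrt\rho+\rho/\lambda}{m}\right)\right).$$
- We prove the corresponding law for error exponents up to a constant multiple of $1/(H_2\log K)$, the benchmark of [1], with a protocol that is not given $\delta$ (Theorem 6).

Section II discusses earlier work and Section III sets up the problem. Section IV analyzes the sampling routine of one sniffer. Section V presents the protocol and the lower bound, and Section VI combines them. Section VII concludes.

## II. RELATED WORKS

For one player, Bubeck *et al.* [2] identify the best $M$ arms with error exponent of order $1/(H_2\log K)$. Carpentier and Locatelli [3] showed that the logarithm is unavoidable in best-arm identification when the hardness is unknown. Our sampling routine adapts the elimination methods of [2], [4], [5], [6].

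Hillel *et al.* [7] and Tao *et al.* [8] studied the number of communication rounds in collaborative exploration. The closest work on bits is by Karpov and Zhang [6]. For $M\le K/2$, they obtain a nearly linear speedup with $O(n\log^2K+M)$ words, and prove that speedup $s$ needs $\Omega(s+M)$ bits. Their agents may pull the same arm simultaneously. Their $\Omega(M)$ term arises because the answer must reach a coordinator that cannot sample. Neither argument applies here: we need no speedup, and every receiver has samples of its own.

Exploration with collisions is studied in [1], its follow-up [9], and [10]. Xu *et al.* [11] treat decentralized identification of joint arms, which is a different model. For regret minimization, Bubeck *et al.* [12] and Liu and Sellke [13] study players with shared randomness that neither communicate nor collide. We know of no earlier tight bound on the number of bits in the model of [1].

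Our message is based on Slepian–Wolf binning [14]. The idea of choosing a hash that isolates a message from its plausible competitors comes from compression with uncertain priors [15], [16]. The lower bound uses the standard rectangle property of protocols [17]. Our contribution is to identify the relevant list of competitors, to decode without knowing the gaps, and to show that the collision constraint forces every protocol to pay for this list.

## III. PROBLEM FORMULATION

### A. System Model

There are $K$ channels, $2\le n\le K$ numbered sniffers, and $T$ synchronous slots. Let $1\le M<K$ and $m=\min\{M,K-M\}$. In each slot, a sniffer samples one channel or rests. Channel $j$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_j$, independently of the other channels. The set $S^*$ of the $M$ best channels is assumed unique.

The sniffers have private randomness and a common seed, both independent of the rewards. Before or after any slot, they may broadcast bits to everyone. The seed and the previous bits determine whether another bit is sent, when, and by whom. Thus timing carries no free information, and for each seed the complete transcripts form a prefix-free set. The *cost* is the expected length of the transcript.

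A run *succeeds* if no two sniffers ever sample the same channel in the same slot and all sniffers output $S^*$. Otherwise it *fails*. Our protocol never collides, while our lower bounds also cover protocols that risk a collision.

### B. Notations and Complexity Measurements

We write $\log$ for the binary logarithm. Constants in $O$, $\Omega$ and $\Theta$ are absolute. Let $\mu_{[r]}$ be the $r$th largest mean. We use the gaps of [2],
$$\Delta_j=\max\{\mu_j-\mu_{[M+1]},\ \mu_{[M]}-\mu_j\}.\tag{1}$$
(The definition in [1] gives the $M$th channel gap zero.) With $\Delta_{(r)}$ the $r$th smallest gap, put
$$H_1=\sum_j\Delta_j^{-2},\qquad H_2=\max_r\, r\,\Delta_{(r)}^{-2}.$$
Then $K\le H_2\le H_1$.

The *weight* of an $M$-set $S$ of channels is
$$D(S)=\sum_{j\in S\triangle S^*}\Delta_j^2.\tag{2}$$
Let $0=d_1<d_2\le d_3\le\cdots$ be the weights of all $M$-sets, listed with multiplicity, and put $d_L=\infty$ for $L>\binom KM$. Let $V(t)$ count the $M$-sets of weight at most $t$.

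For two $M$-sets $S,S'$, match $S\setminus S'$ with $S'\setminus S$ in increasing order of channel index. We call the matched pairs the *swaps* from $S$ to $S'$.

Finally, put
$$\lambda=\ln\frac1\delta,\qquad \Lambda=\ln\frac{3K^3}{\delta},\qquad \Psi(z)=m\ln\Big(1+\frac zm\Big).$$
If $\delta\le1/K$, then $\Lambda\le6\lambda$. We have $\Psi(z)\le z$, and $\Psi(cz)\le c\Psi(z)$ for $c\ge1$.

**Lemma 1.** *The function $V$ has the following properties.*

*(a) $V(D(S))\ge2^{|S\setminus S^*|}$ for every $M$-set $S$.*

*(b) If $2\le L\le\binom KM$ and $t\ge0$, then $V(t)\le(LK^2)^{1+t/d_L}$.*

*(c) If $H_2\le H$ and $y>0$, then $V(y^2/H)\le(1+y/(2m))^{8m}\le e^{4y}$.*

*Proof:* (a) Each subset of the swaps from $S^*$ to $S$ produces a different set of weight at most $D(S)$.

(b) Let $D(S)\le t$. Scan the swaps from $S^*$ to $S$, and close a block as soon as its weight reaches $d_L$. There are at most $\lfloor t/d_L\rfloor$ closed blocks and one remainder.

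At most $L-1$ sets have weight below $d_L$. Each block is the symmetric difference of one of these sets with $S^*$, plus at most one swap. Hence there are at most $(L-1)(1+K^2/4)\le LK^2$ possibilities for the channels in a block, including the empty block. The blocks determine $S$.

(c) Label the channels by the rank of their gaps, so that channel $r$ has squared gap at least $r/H$. If $D(S)\le y^2/H$, then $S\triangle S^*$ consists of at most $p=2m$ distinct positive integers with sum at most $y^2$. There are $\binom{\lfloor y^2\rfloor}{u}\le y^{2u}/u!$ ordered $u$-tuples of positive integers with such a sum. Therefore
$$V(y^2/H)\le\sum_{u=0}^p\frac{y^{2u}}{(u!)^2}\le\Big(\sum_{u=0}^p\frac{y^u}{u!}\Big)^2.$$
With $\theta=p/(p+y)$, the inner sum is at most $\theta^{-p}e^{\theta y}$. This is at most $(1+y/p)^{2p}$, since $\theta y\le p\ln(1+y/p)$. ∎

Part (c) is the source of the square root. It is a form of the classical bound $e^{O(\sqrt t)}$ on the number of partitions of $t$.

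## IV. SINGLE SNIFFER MONITORING

We first describe what one sniffer does when it has only partial access to the channels. Let $v\in\{1,n\}$. In each slot, the sniffer *owns* each channel independently with probability $1/v$, and it samples only channels that it owns.

The sniffer keeps an active set $A$ and an estimate $x_j$ for every channel. The empirical gaps $\hat\Delta_j$ are given by (1) applied to the full vector $x$. *Freezing* a channel removes it from $A$ and keeps its estimate.

A *round with target $s$* lasts $\lceil4(|A|+v)s\rceil$ slots. In each slot, the sniffer samples a uniformly random owned channel of $A$, if there is one. At the end, for each $j\in A$, it sets $x_j$ to the mean of the first $\lceil s\rceil$ samples of $j$ in this round.

> **Algorithm 1: Estimation with Partial Access**
>
> **Input:** $K,M,T,v$, and also $\delta$ if Rule A is used.
>
> 1. Set $A=\{1,\dots,K\}$ and $s^*=T/(50v)$.
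> 2. Apply one of the following rules.
>    - **Rule A.** Let $R=\lceil\log_4(K/v)\rceil$. For $r=0,\dots,R-1$, run a round with target $s_r=4^{r-R}s^*$, then freeze every active $j$ with $\hat\Delta_j\ge6\sqrt{\Lambda/s_r}$.
>    - **Rule B.** Let $R=\lceil\log K\rceil$. While $|A|>v$, run a round with target $T/(50|A|R)$, then freeze the $\lceil|A|/2\rceil$ active channels with the largest empirical gaps.
> 3. Run a final round with target $s^*$ and return $x$.
>
> If a round yields too few samples, or more than $\lfloor T/2\rfloor$ slots are needed, abort and return $x=0$.

**Lemma 2.** *Let $\varepsilon\ge0$ and suppose that $|x_j-\mu_j|\le\max\{\varepsilon,\Delta_j/4\}$ for all $j$. Then*
$$|\hat\Delta_j-\Delta_j|\le|x_j-\mu_j|+\max\{\varepsilon,\Delta_j/4\}.$$
*If $\varepsilon=0$, the $M$ largest coordinates of $x$ are those in $S^*$.*

*Proof:* Let $g=\mu_{[M]}-\mu_{[M+1]}=\min_j\Delta_j$ and $\tau=\max\{\varepsilon,g/4\}$. The error of channel $j$ is at most $\tau+\Delta_j-g$. Hence $x_j\ge\mu_{[M]}-\tau$ on $S^*$, and $x_j\le\mu_{[M+1]}+\tau$ outside $S^*$. This proves the last claim.

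The channels of ranks $M$ and $M+1$ have error at most $\tau$. Together with the preceding bounds, this gives $|x_{[r]}-\mu_{[r]}|\le\tau$ for $r=M,M+1$. The first claim now follows from (1). ∎

For the analysis, draw in advance the first $\lceil s^*\rceil$ rewards that each channel would give in the final round. Let $\eta_j$ be their mean minus $\mu_j$. The variables $\eta_j$ are independent, and they are defined whether or not $j$ remains active.

Put $G=H_1$ under Rule A and $G=H_2\lceil\log K\rceil$ under Rule B.

**Theorem 1.** *Let $0<\delta<1$ and $T\ge11000\,G\Lambda$. With probability at least $1-2K^2e^{-\Lambda}$, Algorithm 1 does not abort and every channel satisfies*
$$|x_j-\mu_j|\le\Delta_j/4\quad\text{or}\quad x_j-\mu_j=\eta_j.\tag{3}$$
*If $v=1$, the first alternative holds for all $j$ on this event.*

*Proof:* We analyze the algorithm without its deadline and check that the deadline is met. There are at most $K$ rounds. Since $G\ge K\ge v$, every target $s$ is at least $\Lambda$. A round lasts at most $5(|A|+v)s$ slots.

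If $|A|=a\ge1$, a given active channel is sampled in each slot with probability
$$\frac{1-(1-1/v)^a}{a}\ge\frac1{a+v}.$$
Conditionally on earlier rounds, its number of samples is binomial with mean at least $4s$. By the Chernoff bound, this number is below $s$ with probability at most $e^{-s}\le e^{-\Lambda}$. By Hoeffding's inequality, a mean of $\lceil s\rceil$ rewards has error above $\varepsilon=\sqrt{\Lambda/s}$ with probability at most $2e^{-2\Lambda}\le e^{-\Lambda}$. With probability at least $1-2K^2e^{-\Lambda}$, neither event occurs for any channel in any round. Assume this from now on.

We prove by induction that frozen channels have error at most $\Delta_j/4$. After a round, Lemma 2 applies with that round's $\varepsilon$. For active $j$ it gives
$$\Delta_j\ge10\varepsilon\ \Longrightarrow\ \hat\Delta_j\ge6\varepsilon\ \Longrightarrow\ \Delta_j\ge4\varepsilon.\tag{4}$$

*Rule A.* The second implication in (4) completes the induction. Regard the final round as round $R$, with $s_R=s^*$. By the first implication, a channel active in round $r\ge1$ satisfies $s_r<400\Lambda/\Delta_j^2$. Also $Ks_0\le vs^*$. Summing geometric series bounds the total time by
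$$5\Big(\frac43vs^*+vs^*+\frac{1600}{3}H_1\Lambda\Big)<\frac T2.$$

*Rule B.* In a halving round, $\varepsilon^2\le a/(220H_2)$. At least $\lceil a/2\rceil$ active channels have $\Delta_j^2\ge a/(2H_2)\ge100\varepsilon^2$. By (4), they have $\hat\Delta_j\ge6\varepsilon$. The channels being frozen therefore also have $\hat\Delta_j\ge6\varepsilon$, and hence $\Delta_j\ge4\varepsilon$. This completes the induction. There are at most $R$ halving rounds, each of length at most $T/(5R)$. The final round has length at most $T/5$.

Channels active in the final round have error $\eta_j$, which proves (3). If $v=1$, this round has $\varepsilon^2\le1/(220G)\le\Delta_j^2/16$ for every $j$. ∎

Thus a sniffer with full access learns every gap within a constant factor. A sniffer with partial access either resolves a channel or collects $\Omega(T/n)$ samples of it.

## V. DISTRIBUTED MONITORING

### A. A Collision-Free Algorithm with One Broadcast

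In Algorithm 2, one sniffer acts as a leader and the others as listeners. The leader uses its estimated gaps to predict which answers a listener might confuse with the right one. Its message rules out these answers, and each listener rules out the rest with its own samples.

Let $\varphi(t)=t|t|$. A listener with estimate $x$ compares two $M$-sets by
$$F_x(S,S')=\sum_{(j,j')}\varphi(x_j-x_{j'}),$$
where the sum is over the swaps from $S$ to $S'$, with $j\in S$ and $j'\in S'$. Note that $F_x(S',S)=-F_x(S,S')$.

> **Algorithm 2: Selection by List Isolation**
>
> **Input:** $K,M,T,n$, an integer $L\ge2$, and a rule for Algorithm 1. The seed supplies independent uniformly random functions $h_1,h_2,\dots$ from the $M$-sets to $\{0,1\}^{\lceil\log L\rceil+1}$.
>
> 1. In the first $\lfloor T/2\rfloor$ slots, the leader runs Algorithm 1 with $v=1$. The listeners rest.
> 2. In each of the next $\lfloor T/2\rfloor$ slots, the seed assigns each channel to an independent uniformly random sniffer. The listeners run Algorithm 1 with $v=n$. The leader rests.
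> 3. The leader computes its empirical best set $\hat S$ and the empirical version $\hat D$ of (2). Let $\mathcal L$ consist of the $L-1$ sets of smallest $\hat D$, starting with $\hat S$, or of all $M$-sets if there are fewer.
> 4. The leader finds the first $J$ with $h_J(S)\ne h_J(\hat S)$ for all $S\in\mathcal L\setminus\{\hat S\}$. It broadcasts $J$ in unary, followed by $h_J(\hat S)$, and outputs $\hat S$.
> 5. Each listener forms $\mathcal C=\{S:h_J(S)=h_J(\hat S)\}$. It outputs the set $S\in\mathcal C$ with $F_x(S,S')>0$ for all other $S'\in\mathcal C$, or an arbitrary set if there is none.

**Lemma 3.** *If $x$ satisfies (3), then for every $M$-set $S$,*
$$F_x(S^*,S)\ge\frac{D(S)}8-2\sum_{j\in S\triangle S^*}\eta_j^2.$$

*Proof:* For $a\ge0$ and real $t$, we have $\varphi(a+t)\ge a^2/2-t^2$. Indeed, if $a+t\ge0$, the difference of the two sides is $(a+2t)^2/2$. Otherwise, $\varphi(a+t)=-(|t|-a)^2\ge a^2-t^2$.

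For a swap $(j,j')$ from $S^*$ to $S$, take $a=\mu_j-\mu_{j'}\ge\max\{\Delta_j,\Delta_{j'}\}$, and let $t$ be the difference of the two estimation errors. Summing gives
$$F_x(S^*,S)\ge\frac{D(S)}4-2\sum_{j\in S\triangle S^*}(x_j-\mu_j)^2.$$
By (3), $(x_j-\mu_j)^2\le\Delta_j^2/16+\eta_j^2$. ∎

**Theorem 2.** *Algorithm 2 never collides and has cost at most $\log L+4$ on every instance. For $0<\delta<1$, it fails with probability at most $\delta$ whenever*
$$T\ge11000\,G\Lambda\qquad\text{and}\qquad Td_L\ge32000\,n(\Lambda+\ln L).\tag{5}$$

*Proof:* In every slot, each channel is available to at most one sniffer, so there are no collisions. Given the leader's samples, each hash function passes the test in step 4 with probability at least $1/2$. Hence $\mathbb E J\le2$, which gives the cost bound.

Suppose that the conclusion of Theorem 1 holds for all sniffers. By Lemma 2, $\hat S=S^*$ and $D/4\le\hat D\le9D/4$. If $d_L=\infty$, then $\mathcal C=\{S^*\}$ and the run succeeds. So let $d=d_L<\infty$.

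If $S\notin\mathcal L$, one of the $L$ sets in $\mathcal L\cup\{S\}$ has weight at least $d$. Thus $\hat D(S)\ge d/4$ and $D(S)\ge d/9$. This applies to every $S\in\mathcal C\setminus\{S^*\}$. By Lemma 3 and antisymmetry, a listener is correct unless
$$\sum_{j\in S\triangle S^*}\eta_j^2\ge\frac{D(S)}{16}\quad\text{for some }S\text{ with }D(S)\ge\frac d9.\tag{6}$$

We bound the unconditional probability of (6). Hoeffding's lemma gives $\mathbb E e^{\theta\eta_j}\le e^{\theta^2/(8s^*)}$. For an independent standard Gaussian $Z$, it follows that
$$\mathbb E e^{s^*\eta_j^2}=\mathbb E e^{\sqrt{2s^*}Z\eta_j}\le\mathbb E e^{Z^2/4}=\sqrt2.$$
By independence, Markov's inequality and Lemma 1(a), a fixed set $S$ of weight $t\ge d/9$ satisfies the inequality in (6) with probability at most $V(t)e^{-s^*t/16}$. Lemma 1(b), the bound $\ln K^2\le\Lambda$, and (5) give
$$3\ln V(t)+\Lambda\le39\,\frac td\,(\Lambda+\ln L)\le\frac{s^*t}{16}.$$
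So this probability is at most $e^{-\Lambda}V(t)^{-2}$. Since $V(d_r)\ge r$, event (6) has probability at most $e^{-\Lambda}\sum_{r\ge2}r^{-2}\le e^{-\Lambda}$.

The total failure probability is at most $n(2K^2+1)e^{-\Lambda}\le\delta$. ∎

### B. A Lower Bound for Interactive Algorithms

We now allow arbitrary protocols. The idea is that a cheap protocol must often produce the same transcript on nearby instances with different answers. Most sniffers have too few samples to separate these instances. We need a standard second-moment change of measure.

**Lemma 4.** *Let $\nu,\nu'\in[1/4,3/4]^K$ be Bernoulli instances. Consider a randomized adaptive sampler that takes a bounded number of samples, $N_j$ of them from channel $j$. Let $E$ be an event of its run on which $\sum_jN_j(\nu_j-\nu'_j)^2\le Q$. Then*
$$\mathbb P_\nu(E)\ge e^{-16Q/3}\,\mathbb P_{\nu'}(E)^2.$$

*Proof:* Let $Y$ be the likelihood ratio of the observations under $\nu'$ against $\nu$. Under $\nu$, the ratio for one sample of $j$ has second moment $1+\chi_j$, where
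$$\chi_j=\frac{(\nu_j-\nu_j')^2}{\nu_j(1-\nu_j)}\le\frac{16}3(\nu_j-\nu'_j)^2.$$
Hence $Y^2\prod_j(1+\chi_j)^{-N_j}$ evolves as a martingale with mean one, and $\mathbb E_\nu[Y^2\mathbf 1_E]\le e^{16Q/3}$. Apply Cauchy–Schwarz to $\mathbb P_{\nu'}(E)=\mathbb E_\nu[Y\mathbf 1_E]$. ∎

**Theorem 3.** *Let $\mu\in[1/4,3/4]^K$ be a Bernoulli instance and $\delta\le1/K$. Suppose that a protocol has cost at most $b$ and failure probability at most $\delta$ on every permutation of $\mu$. Then for every $2\le L\le\binom KM$,*
$$b\ge\log L-\log\big(1+9\delta\,e^{171\,Td_L/n}\big)-6.\tag{7}$$

*Proof:* Modify the model so that colliding sniffers receive ordinary independent rewards, while a collision still counts as a failure. Successful runs and their probabilities are unchanged. We will use the cost bound only on successful runs.

*Step 1: nearby instances.* Put $d=d_L$, and let $\mathcal S$ be a family of $L$ sets of weight at most $d$. For $S\in\mathcal S$, obtain $\mu^S$ by exchanging the two means in every swap from $S^*$ to $S$. This is a permutation of $\mu$ with best set $S$. Each swap has $\mu_j-\mu_{j'}\le\Delta_j+\Delta_{j'}$, so $\|\mu^S-\mu\|_2^2\le4d$. Consequently,
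$$\|\mu^S-\mu^{S'}\|_2^2\le16d\qquad(S,S'\in\mathcal S).\tag{8}$$

Fix the seed, and let $\mathbb P_S$ be the conditional law under $\mu^S$. Let $\Pi$ be the transcript. For a complete transcript $\pi$, define
$$p_S(\pi)=\mathbb P_S(\Pi=\pi),\qquad \sigma_S(\pi)=\mathbb P_S(\Pi=\pi,\text{ success}),\qquad u_S(\pi)=\frac{\sigma_S(\pi)^2}{p_S(\pi)},$$
with $0/0=0$. Then $u_S\le\sigma_S\le p_S$.

*Step 2: a shared transcript causes errors.* We claim that for $S\ne S'$,
$$\frac1n\sum_{i=1}^n\mathbb P_S(\Pi=\pi,\ i\text{ outputs }S')\ge\frac19e^{-171Td/n}\,u_S(\pi)u_{S'}(\pi).\tag{9}$$
We may assume that $p=p_{S'}(\pi)>0$.

Run each sniffer in isolation on its own rewards and private randomness, feeding it the bits of $\pi$ at the prescribed times. Let $C_i$ be the event that all bits sniffer $i$ sends agree with $\pi$. The isolated runs are independent, and $\{\Pi=\pi\}=\bigcap_iC_i$. On this event they coincide with the real run.

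Since $\prod_i\mathbb P_{S'}(C_i)=p$, at most one factor is below $\sqrt p$. Let $I$ be the set of sniffers with $\mathbb P_{S'}(C_i)\ge\sqrt p$.

Let $N_{ij}$ count the samples of channel $j$ in the isolated run of sniffer $i$, and put
$$W_i=\sum_jN_{ij}(\mu_j^S-\mu_j^{S'})^2.$$
Let $E_i$ be the event that $C_i$ holds, this run outputs $S'$, and $W_i\le32Td/n$.

In a successful run, each channel is sampled at most $T$ times in total. By (8), $\sum_iW_i\le16Td$, so fewer than $n/2$ sniffers have $W_i>32Td/n$. Therefore, in a successful run on $\mu^{S'}$ with transcript $\pi$, the event $E_i$ holds for at least $\lfloor n/2\rfloor\ge n/3$ members of $I$. It follows that
$$\frac n3\sigma_{S'}(\pi)\le\sum_{i\in I}\mathbb P_{S'}(E_i)\frac{p}{\mathbb P_{S'}(C_i)}\le\sqrt p\sum_{i=1}^n\mathbb P_{S'}(E_i).$$
Lemma 4 and convexity of the square now give
$$\frac1n\sum_i\mathbb P_S(E_i)\ge e^{-171Td/n}\Big(\frac1n\sum_i\mathbb P_{S'}(E_i)\Big)^2\ge\frac19e^{-171Td/n}u_{S'}(\pi).$$
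Finally,
$$\mathbb P_S(\Pi=\pi,E_i)=\mathbb P_S(E_i)\prod_{i'\ne i}\mathbb P_S(C_{i'})\ge\mathbb P_S(E_i)\,u_S(\pi).$$
This proves (9).

*Step 3: short transcripts are shared often.* Let $\mathbb E$ denote expectation over the seed. Put $\gamma=1-\delta$, $\bar u=L^{-1}\sum_Su_S$ and $\Gamma=\mathbb E\sum_\pi\bar u(\pi)$. By Cauchy–Schwarz,
$$\mathbb E\sum_\pi u_S(\pi)\ge\Big(\mathbb E\sum_\pi\sigma_S(\pi)\Big)^2\ge\gamma^2,$$
so $\Gamma\ge\gamma^2$. Since $u_S\le\sigma_S$, we also have $\mathbb E\sum_\pi\bar u(\pi)|\pi|\le b$.

Kraft's inequality gives $\sum_\pi2^{-|\pi|}\le1$ for each seed. By Cauchy–Schwarz and then Jensen's inequality,
$$\mathbb E\sum_\pi\bar u(\pi)^2\ge\Big(\mathbb E\sum_\pi\bar u(\pi)2^{-|\pi|/2}\Big)^2\ge\Gamma^22^{-b/\Gamma}\ge\gamma^42^{-b/\gamma^2}.$$
Since $\sum_\pi u_S(\pi)^2\le1$, removing the diagonal terms yields
$$\frac1L\,\mathbb E\sum_\pi\sum_{S\ne S'}u_S(\pi)u_{S'}(\pi)\ge L\gamma^42^{-b/\gamma^2}-1.\tag{10}$$

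*Step 4: conclusion.* For fixed $S$ and $i$, the events on the left of (9) are disjoint as $(\pi,S')$ varies, and each implies failure. Sum (9) over $\pi$ and $S'\ne S$, and average over $S$ and the seed. By (10),
$$1+9\delta e^{171Td/n}\ge L\gamma^42^{-b/\gamma^2}.$$
As $\gamma\ge1/2$, this gives $b\ge\gamma^2X$, where $X=\log L-\log(1+9\delta e^{171Td/n})-4$. If $X<0$, then (7) is trivial. Otherwise, $X\le K$ and $\gamma^2\ge1-2/K$ give $b\ge X-2$. ∎

The protocol in Theorem 3 may know all the means in advance, as long as it does not know which channel has which mean.

## VI. OPTIMAL COMMUNICATION COST

Throughout this section, $C_0=2\cdot10^5$. We have not optimized constants.

### A. Individual Instances

Let $B_\mu(T,\delta)$ be the infimum of the values $b$ for which some protocol has cost at most $b$ and failure probability at most $\delta$ on all permutations of $\mu$. Define
$$\beta_\mu(T,\delta)=\min\big\{\log L:\ L\ge2\text{ an integer},\ Td_L\ge n\ln(L/\delta)\big\}.$$

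**Theorem 4.** *Let $\mu\in[1/4,3/4]^K$ be a Bernoulli instance, $\delta\le1/K$ and $T\ge C_0H_1\lambda$. For every $0<\alpha<1$,*
$$(1-\alpha)\,\beta_\mu(171T/\alpha,\delta)-11\ \le\ B_\mu(T,\delta)\ \le\ \beta_\mu(T/C_0,\delta)+4.$$

*Proof:* The upper bound is Theorem 2 with Rule A and $\Lambda\le6\lambda$.

For the lower bound, write $\beta_\mu(171T/\alpha,\delta)=\log(L+1)$. The case $L=1$ is trivial. Otherwise, minimality gives $171Td_L/n<\alpha\ln(L/\delta)$. Hence $d_L$ is finite and $\delta e^{171Td_L/n}\le L^\alpha$. Theorem 3 gives $B_\mu\ge(1-\alpha)\log L-10$, and $\log L\ge\log(L+1)-1$. ∎

### B. Worst-Case Cost

Let $B^*(T,\delta,H)$ be the optimal cost when the cost and failure requirements must hold on all instances with $H_1\le H$. Put
$$\rho=\frac{nH\lambda}{T},\qquad z=\sqrt\rho+\frac\rho\lambda.$$

We first construct hard instances. Replacing rewards $X$ by $1-X$ and answers by their complements exchanges $M$ and $K-M$, so we may assume $M=m$.

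For $1\le k\le q\le K/2$ with $k\le m$, and $H\ge32K$, let $\Delta=\sqrt{4q/H}\le1/4$. The Bernoulli instance $\mu(k,q)$ has

- $M-k$ channels of mean $3/4$,
- $k$ channels of mean $(1+\Delta)/2$,
- $q$ channels of mean $(1-\Delta)/2$, and
- $K-M-q$ channels of mean $1/4$.

It satisfies $H_1\le2q/\Delta^2+16K\le H$.

**Lemma 5.** *Let $H\ge32K$, $\delta\le1/K$ and $\rho\le n$. If a protocol has cost at most $b$ and failure probability at most $\delta$ on all permutations of all the instances $\mu(k,q)$, then*
$$b\ge\Psi(z)/64000-10.$$

*Proof:* Let $q=\lfloor z/4000\rfloor$. If $q<4$, the claim follows from $\Psi(z)\le z$. Otherwise, put $k=\min\{m,\lfloor q/4\rfloor\}$. Since $z\le3n\le3K$, we have $q\le K/2$.

In $\mu(k,q)$, replace the $k$ optimal channels of mean $(1+\Delta)/2$ by any $k$ channels of mean $(1-\Delta)/2$. This gives $L=\binom qk\ge(q/k)^k$ sets of weight $8kq/H$. Hence
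$$171Td_L/n\le1368\,kq\lambda/\rho.$$
If $\sqrt\rho\ge\rho/\lambda$, then $k\le q\le\sqrt\rho/2000$, and the right side is at most $\lambda$. Otherwise, $q\le\rho/(2000\lambda)$, and the right side is at most $k\ln2$. In both cases $\delta e^{171Td_L/n}\le2^k$. Theorem 3 gives
$$b\ge k\log\frac q{2k}-10.$$

Note that $q\ge z/8000$. If $k=\lfloor q/4\rfloor$, the first term is at least $q/8\ge\Psi(z)/64000$. Otherwise $k=m\le q/4$, and it is at least $\Psi(q/4)\ge\Psi(z)/32000$. ∎

**Theorem 5.** *Let $2\le n\le K$, $\delta\le1/K$, $H\ge32K$ and $T\ge C_0H\lambda$. Then*
$$1+B^*(T,\delta,H)=\Theta\big(1+\Psi(\sqrt\rho+\rho/\lambda)\big).$$

*Proof:* The lower bound follows from Lemma 5 and $B^*\ge0$.

For $y>0$, define
$$L(y)=\big\lfloor(1+y/(2m))^{8m}\big\rfloor+1.$$
By Lemma 1(c), every instance satisfies
$$d_{L(y)}\ge y^2/H_2,\qquad \ln L(y)\le4y+1,\qquad \log L(y)=O(1+\Psi(y)).\tag{11}$$
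Run Algorithm 2 with Rule A and $L=L(C_0z)$. The first condition in (5) holds because $\Lambda\le6\lambda$.

Since $T=nH\lambda/\rho$ and $H_2\le H$, the second condition holds if
$$C_0^2z^2\ge32000\,\frac\rho\lambda\,(6\lambda+4C_0z+1).$$
We have $\rho\le z^2$ and $\rho/\lambda\le\min\{z,2z^2\}$. The right side is therefore at most $32000(8+4C_0)z^2\le C_0^2z^2$. By (11), the cost is $O(1+\Psi(z))$. ∎

If $n\le m$, then $z\le3m$ and $\Psi(z)=\Theta(z)$. At $T=C_0H\lambda$, Theorem 5 therefore reads
$$1+B^*=\Theta\Big(\sqrt n+\frac{n}{\ln(1/\delta)}\Big).$$
For $M=1$, the same budget gives $1+B^*=\Theta(\log n)$. We can also solve for the time budget.

**Corollary 1.** *Let $2\le n\le m$, $\delta\le1/K$ and $H\ge32K$, and let $b$ exceed a suitable absolute constant. The smallest budget at which cost $b$ and failure probability $\delta$ are achievable on all instances with $H_1\le H$ is*
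$$\Theta\Big(H\lambda+\frac{nH\lambda}{b^2}+\frac{nH}{b}\Big).$$

*Proof:* Compare $\mu(1,1)$ with the instance obtained by exchanging its two boundary channels. Regard the whole network as one sampler, modified after collisions as in Theorem 3. Apply Lemma 4 to the event of success on the second instance, with $Q=2T\Delta^2=8T/H$. This gives $(1-\delta)^2\le\delta e^{43T/H}$.

Here $K\ge4$, so $\delta\le1/4$ and $T\ge H\lambda/86$, however many bits are sent. Hence increasing any feasible budget by a constant factor puts it in the range of Theorem 5. In that range, $z=O(b)$ is necessary, and $z\le cb$ is sufficient for a small constant $c>0$. Solving for $T$ gives the claim. ∎

The bound $T\ge H\lambda/86$ also applies to a lone sniffer, and Theorem 1 attains it up to a constant. So $H\lambda$ is the order of the single sniffer budget. The extra time caused by congestion falls quadratically in $b$ up to $b\approx\ln(1/\delta)$, and linearly afterwards.

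### C. Error Exponents without Prior Knowledge

The algorithms of [1] are given neither $\delta$ nor $H$. To compare with them, say that a family of protocols, one for each $T$, has *efficiency* $\kappa$ if on every instance
$$\limsup_{T\to\infty}\frac1T\ln\mathbb P(\text{failure})\le-\frac\kappa{H_2}.$$
The single sniffer algorithm of [2] has efficiency of order $1/\log K$. Let $B(\kappa)$ be the infimum of the values $b$ for which some family of efficiency $\kappa$ has cost at most $b$ for all budgets and instances.

**Theorem 6.** *For $2\le n\le K$ and $0<\kappa\le1/(11000\lceil\log K\rceil)$,*
$$1+B(\kappa)=\Theta\big(1+\Psi(\sqrt{n\kappa})\big).$$

*Proof:* Run Algorithm 2 with Rule B and $L=L(\sqrt{32000\,n\kappa})$. This protocol depends on neither $\delta$ nor the instance. By (11), its cost is $O(1+\Psi(\sqrt{n\kappa}))$. We claim that
$$\mathbb P(\text{failure})\le3K^3L\,e^{-\kappa T/H_2}.$$
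If the right side is below one, take it as $\delta$. Then $\Lambda=\kappa T/H_2-\ln L$, both conditions in (5) hold, and Theorem 2 proves the claim.

For the lower bound, take $H=32K$ and $\delta=e^{-\kappa T/(2H)}$, so that $\rho=n\kappa/2$. The instances in Lemma 5 form a finite family with $H_2\le H$. For large $T$, we have $\delta\le1/K$, and a family of efficiency $\kappa$ fails with probability at most $\delta$ on all of them. Lemma 5 gives $b\ge\Psi(\sqrt{n\kappa/2})/64000-10$. ∎

## VII. CONCLUSION

Under the assumptions of Theorems 4–6, the communication needed for collision-free channel selection is governed by the number of answers that a congested sniffer can confuse. In the worst case over the class in Theorem 5, interaction and pooling of samples improve on a single broadcast by at most constants. Table I compares the costs for $n\le M\le K/2$, with the last two rows at efficiency $\kappa=1/(11000\lceil\log K\rceil)$.

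**TABLE I. Summary of Communication Costs**

| Method | Communication |
|---|---|
| DSME-VC [1] | $n(K-M)$ channel names in total |
| DACA [1] | $O(n^3(K+M\log K))$ messages per sniffer |
| One sniffer announces its answer | $\lceil\log\binom KM\rceil\ge n$ bits |
| Algorithm 2 (shared seed) | $O(1+\sqrt{n/\log K})$ expected bits in total |
| Any protocol of efficiency $\kappa$ | $\Omega(\sqrt{n/\log K})-O(1)$ expected bits in total |

These results are information-theoretic. The constants are large, and the decoder searches over $M$-sets, so it may take exponential time. We have not determined the cost on an individual instance when $T<C_0H_1\lambda$, where pooling samples can help.
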